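# A Short Proof of the Dominance Theorem for Uplift Shrinkage Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uplift regression estimates how much an action changes an individual's response, using a treatment sample and a control sample. The baseline method, double regression, subtracts two least squares fits. Rudaś and Jaroszewicz showed that shrinking the two fits jointly lowers the prediction error when the designs are orthogonal, the errors are normal with known unit variance, and there are at least six predictors. Their proof is a long calculation supported by computer algebra. We give a half-page proof. Once the sum of the two fits is held fixed, the shrinkage correction is a linear function of their difference divided by a quadratic one, and a single use of Stein's identity gives the result. In the same setting we show that dominance fails for two to five predictors. With two or more predictors it also fails if the error variances are estimated separately. A pooled estimate restores it for seven or more predictors and large enough samples.

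## 1 Introduction

An action is worth taking only where it changes the outcome. A patient who does well on a drug, for example, has gained nothing if she would have done equally well without it. Since only one of her two possible outcomes can be seen, uplift modeling learns their difference from a randomized experiment with a treatment group and a control group.

We use the notation of Rudaś and Jaroszewicz [9]. Superscripts $T$, $C$ and $U$ mark treatment, control and uplift, and a prime marks transposition. The responses follow the linear models

$$y^T=X^T\beta^T+\varepsilon^T,\qquad y^C=X^C\beta^C+\varepsilon^C,$$

where $X^T$ and $X^C$ are fixed matrices of rank $p$ and sizes $n^T\times p$ and $n^C\times p$. The errors have standard deviations $\sigma^T$ and $\sigma^C$. Stacking the two designs gives the matrix $X$. The target is $\beta^U=\beta^T-\beta^C$, and an estimator $\hat\beta^U$ is judged by its prediction error

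$$R(\hat\beta^U)=\mathrm E\,\|X\beta^U-X\hat\beta^U\|^2 .$$

Let $\hat\beta^T$ and $\hat\beta^C$ be the ordinary least squares (OLS) estimators in the two groups. Their difference $\hat\beta^U_d=\hat\beta^T-\hat\beta^C$ is the *double regression estimator*.

The main theorem of [9] says that a joint rescaling of $\hat\beta^T$ and $\hat\beta^C$ improves on $\hat\beta^U_d$ for orthogonal designs, normal errors of known unit variance and $p\geqslant6$. Our aim is a simple proof of this theorem. The proof never computes the two scaling factors, and the only derivative it needs comes from the quotient rule.

### 1.1 Literature overview

Linear uplift models were analyzed in [8], their shrinkage in [9] and their regularization in [10]. The only published proof of the theorem that we know is the original one. It solves for the scaling factors, integrates four cross terms by parts, and differentiates the factors with respect to three inner products. It then finds the sign of a seven-term expression by regrouping. Several of its identities are verified by a computer algebra script.

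The closest general results concern a matrix of normal means. With $M=[\hat\beta^T\,|\,\hat\beta^C]$, the estimator in the theorem is the difference of the columns of $M-pM(M'M+pI)^{-1}$, a ridge version of the Efron–Morris estimator [4]. Yuasa and Kubokawa [15] bound the total error of such estimators over all columns, which does not bound the error of a difference of columns. Matsuda and Strawderman [7] treat all linear combinations of columns. They do not discuss uplift, but once the estimator is written as above, their work gives a second proof. One applies their Theorem 4.9 to $\det(M'M+pI)^{-p/4}$ and uses the risk formula in the proof of their Theorem 4.3. The work then lies in computing the matrix Laplacian of a power of a determinant, which involves differentiating a matrix inverse. Our proof needs neither computation.

Our tools are classical. The risk identity is Stein's [13], and it also underlies [7] and [9]. Corrections with a quadratic form in the denominator were studied by Bock [3], Berger [2] and Stein [13], and we bound ours in the usual way. One step is an instance of the Sherman–Morrison formula [11]. Splitting two estimators into independent components is also familiar; Wang and Lin [14], for instance, shrink such components separately. Our contribution is the observation that this splitting turns the jointly shrunk estimator of [9] into a classical one-vector estimator.

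Section 2 recalls Stein's identity. Section 3 states the theorem, Section 4 examines its assumptions, and Section 5 concludes. The theorem is proved in Appendix A and the results of Section 4 in Appendix B.

## 2 Shrinkage estimators for a normal mean

### 2.1 Stein's identity

For $g:\mathbb R^p\to\mathbb R^p$ write $\operatorname{div}g=\sum_i\partial g_i/\partial u_i$.

**Lemma 1 (Stein [13]).** *Let $u\sim N(\mu,sI)$ in $\mathbb R^p$ with $s>0$. If $g$ is bounded and has bounded continuous partial derivatives, then*

$$\mathrm E\,\|u-g(u)-\mu\|^2-\mathrm E\,\|u-\mu\|^2=\mathrm E\left[\|g(u)\|^2-2s\operatorname{div}g(u)\right].$$

*Proof.* The left side equals $\mathrm E[\|g\|^2-2(u-\mu)'g]$. The density $f$ of $u$ satisfies $(u_i-\mu_i)f=-s\,\partial f/\partial u_i$, so integration by parts gives $\mathrm E(u-\mu)'g=s\,\mathrm E\operatorname{div}g$. ∎

### 2.2 Shrinking a single vector

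The following classical case [12,6,1,5] is not used later, but it shows the pattern of the proof. The mean squared error (MSE) of $\alpha u$ is smallest at $\alpha=\|\mu\|^2/(\|\mu\|^2+k)$, where $k=ps$. Replacing $\mu$ by $u$ gives the estimator $u-g$ with

$$g=\frac{ku}{D},\qquad D=k+u'u. \tag{1}$$

Here $\|g\|^2<k^2/D$ and $\operatorname{div}g>k(p-2)/D$. By Lemma 1 this estimator improves on $u$ whenever $p\leqslant2(p-2)$.

## 3 Joint shrinkage for uplift regression

Put $W=X'X$ and

$$k^T=(\sigma^T)^2\operatorname{Tr}\{W({X^T}'X^T)^{-1}\},\qquad k^C=(\sigma^C)^2\operatorname{Tr}\{W({X^C}'X^C)^{-1}\}. \tag{2}$$

In [9] the error $R(\alpha^T\hat\beta^T-\alpha^C\hat\beta^C)$ is minimized over constants $\alpha^T,\alpha^C$, and OLS estimates then take the place of the unknown coefficients. The result is the system

$$\begin{bmatrix}\hat\beta^{T\prime}W\hat\beta^T+k^T&-\hat\beta^{T\prime}W\hat\beta^C\\-\hat\beta^{C\prime}W\hat\beta^T&\hat\beta^{C\prime}W\hat\beta^C+k^C\end{bmatrix}\begin{bmatrix}\hat\alpha^T\\\hat\alpha^C\end{bmatrix}=\begin{bmatrix}\hat\beta^{T\prime}W\hat\beta^U_d\\-\hat\beta^{C\prime}W\hat\beta^U_d\end{bmatrix}, \tag{3}$$

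whose matrix is positive definite.

**Definition 1 ([9]).** *The* uplift MSE-minimizing estimator *is $\hat\beta^U_{SMSE}=\hat\alpha^T\hat\beta^T-\hat\alpha^C\hat\beta^C$, where $(\hat\alpha^T,\hat\alpha^C)$ solves (3).*

**Theorem 1 (Rudaś and Jaroszewicz [9]).** *Let ${X^T}'X^T={X^C}'X^C=I$, let $\varepsilon^T$ and $\varepsilon^C$ be independent $N(0,I)$ vectors, and use the values $\sigma^T=\sigma^C=1$ in (2). If $p\geqslant6$, then for all $\beta^T$ and $\beta^C$*

$$R(\hat\beta^U_{SMSE})<R(\hat\beta^U_d).$$

The proof is in Appendix A. It shows that the correction to $u=\hat\beta^T-\hat\beta^C$ has the form (1), with $Au$ in the numerator and $u'Au$ in the denominator. The matrix $A$ is independent of $u$ and differs from the identity in only one direction. Losing this direction changes the condition $p\leqslant2(p-2)$ into $p\leqslant2(p-3)$, which is $p\geqslant6$.

The variances call for a comment. The general definition in [9] has estimates $\hat\sigma^T,\hat\sigma^C$ in (2), but the proof given there sets both to 1 (see its Equation 15). Theorem 1 is thus the statement established in [9]. Proposition 2 below shows that this reading is forced, because the statement is false if the two estimates are kept.

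## 4 The role of the assumptions

The results of this section are not needed for Theorem 1.

### 4.1 Number of predictors

The bounds in our proof are crude, yet they give the best possible threshold.

**Proposition 1.** *Keep the other assumptions of Theorem 1, but let $2\leqslant p\leqslant5$. Then $R(\hat\beta^U_{SMSE})>R(\hat\beta^U_d)$ for some $\beta^T,\beta^C$.*

### 4.2 Estimated variances

Let $r^T,r^C$ be the OLS residual vectors and $e_1,\dots,e_p$ the standard basis of $\mathbb R^p$.

**Proposition 2.** *Take the designs and errors of Theorem 1, with $p\geqslant2$ and $n^T,n^C>p$. In (2) use the variance estimates $\|r^T\|^2/(n^T-p)$ and $\|r^C\|^2/(n^C-p)$. If $\beta^T=-\beta^C=te_1/2$ and $t$ is large enough, then $R(\hat\beta^U_{SMSE})>R(\hat\beta^U_d)$.*

This failure is caused by the random gap between the two estimates, which pooling removes.

**Proposition 3.** *Take the designs of Theorem 1 and independent $N(0,\sigma^2I)$ errors with a common unknown $\sigma>0$. Put $\nu=n^T+n^C-2p$ and suppose that $(p-6)\nu\geqslant2p$. In (2) use $\hat\sigma^2=(\|r^T\|^2+\|r^C\|^2)/\nu$ for both variances. Then $R(\hat\beta^U_{SMSE})<R(\hat\beta^U_d)$ for all $\beta^T,\beta^C$.*

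## 5 Conclusions and future work

Under the assumptions of Theorem 1, joint shrinkage of two fits is ordinary shrinkage of their difference, weakened in the direction of their sum. The sum is independent of the difference, so the classical one-vector argument applies with one dimension fewer. This proves the theorem and explains the number six.

For general designs the sum and the difference are correlated. It remains to determine which of those designs allow dominance.

## A Proof of Theorem 1

Here $W=2I$, and $k^T$ and $k^C$ both equal $k=2p$. Put

$$u=\hat\beta^T-\hat\beta^C,\qquad v=\hat\beta^T+\hat\beta^C,\qquad g=u-\hat\beta^U_{SMSE}.$$

The two OLS estimators are independent and normal with covariance $I$. Hence $u\sim N(\beta^U,2I)$, and $u$ is independent of $v$.

**The correction.** The two rows of (3) say that $k\hat\alpha^T=2\hat\beta^{T\prime}g$ and $k\hat\alpha^C=-2\hat\beta^{C\prime}g$. Substituting them into Definition 1 gives

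$$k(u-g)=2\left(\hat\beta^T\hat\beta^{T\prime}+\hat\beta^C\hat\beta^{C\prime}\right)g=(uu'+vv')g .$$

With $A=(I+vv'/k)^{-1}$ and $D=k+u'Au$, this reads $(kA^{-1}+uu')g=ku$. The matrix on the left is positive definite and maps $Au$ to $Du$, so

$$g=\frac{kAu}{D}.$$

The symmetric matrix $A$ has eigenvalues $1$ ($p-1$ times) and $k/(k+\|v\|^2)\in(0,1]$. Therefore

$$\operatorname{Tr}A>p-1,\qquad\|Au\|^2\leqslant u'Au<D. \tag{4}$$

**The risk.** Fix $v$, so that $A$ is constant. As a function of $u$, the correction $g$ has Jacobian $kA/D-2k(Au)(Au)'/D^2$. By (4),

$$\|g\|^2=\frac{k^2\|Au\|^2}{D^2}<\frac{k^2}{D},\qquad\operatorname{div}g=\frac kD\left(\operatorname{Tr}A-\frac{2\|Au\|^2}{D}\right)>\frac{k(p-3)}{D}. \tag{5}$$

Since $D\geqslant k$, (4) also bounds $g$ and its Jacobian uniformly in $u$ and $v$. Apply Lemma 1 with $s=2$ and average over $v$:

$$\Delta:=\tfrac12\left(R(\hat\beta^U_{SMSE})-R(\hat\beta^U_d)\right)=\mathrm E\left[\|g\|^2-4\operatorname{div}g\right]<\mathrm E\,\frac{k\,(k-4(p-3))}{D}. \tag{6}$$

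Finally, $k-4(p-3)=2(6-p)\leqslant0$ for $p\geqslant6$. ∎

## B Proofs of Propositions 1–3

We keep $u$, $v$, $g$ and $\Delta$ from Appendix A and put $P=I-e_1e_1'$. Pointwise limits are taken with the error vectors held fixed.

**Proof of Proposition 1.** Choose $\beta^T,\beta^C$ so that $\mathrm Eu=te_2$ and $\mathrm Ev=\tau e_1$. As $\tau\to\infty$,

$$A=I-\frac{vv'}{k+\|v\|^2}\to P.$$

The equalities in (5) and (6), with bounded convergence, give $\Delta\to\mathrm E\,h(q)$, where

$$q=\|Pu\|^2,\qquad h(q)=4p\,\frac{(6-p)q-4p(p-1)}{(2p+q)^2}.$$

The function $h$ is bounded on $[0,\infty)$. Since $p\leqslant5$, it is nonnegative for $q\geqslant80$.

Now let $t\to\infty$. We have $\Pr(q<80)\leqslant\Pr(u_2<9)=o(t^{-2})$, while $t^2h(q)\to4p(6-p)$ pointwise. Fatou's lemma, applied to $t^2h(q)\mathbf 1\{q\geqslant80\}$, yields

$$\liminf_{t\to\infty}t^2\,\mathrm E\,h(q)\geqslant4p(6-p)>0.$$

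Thus $\Delta>0$ if first $t$ and then $\tau$ are taken large enough. ∎

**Proof of Proposition 2.** Write $u=te_1+z$. The variables $z$, $v$, $k^T$, $k^C$ are independent and do not depend on $t$. The first two are $N(0,2I)$ and the last two are scaled chi-squared variables. Put $m=(k^T+k^C)/2$ and $\delta=(k^T-k^C)/2$.

System (3) says that $(\hat\alpha^T,\hat\alpha^C)$ minimizes

$$\|u-\alpha^T\hat\beta^T+\alpha^C\hat\beta^C\|^2+\tfrac12k^T(\alpha^T)^2+\tfrac12k^C(\alpha^C)^2 .$$

Comparison with $(1,1)$ shows that $\|g\|^2\leqslant m$. Write $\hat\alpha^T=1-a-b$ and $\hat\alpha^C=1-a+b$. Then $g=au+bv$, and the conditions for a minimum become

$$\begin{bmatrix}(\|u\|^2+m)/t^2&(u'v+\delta)/t\\(u'v+\delta)/t&\|v\|^2+m\end{bmatrix}\begin{bmatrix}ta\\b\end{bmatrix}=\begin{bmatrix}m/t\\\delta\end{bmatrix}.$$

As $t\to\infty$, the upper left entry tends to $1$ and the off-diagonal entries tend to $v_1$. The limiting determinant is $\|Pv\|^2+m>0$. Hence $b\to b_\infty=\delta/(\|Pv\|^2+m)$ and $ta\to-v_1b_\infty$, so $g\to g_\infty=b_\infty Pv$.

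The vector $g_\infty$ is independent of $z$. It is almost surely nonzero, because $\delta$ has a density and $p\geqslant2$. Dominated convergence, with the bound $m+2\|z\|\sqrt m$, gives

$$\Delta=\mathrm E\left[\|g\|^2-2z'g\right]\to\mathrm E\,\|g_\infty\|^2>0.\qquad∎$$

**Proof of Proposition 3.** Dividing the responses by $\sigma$ leaves the scaling factors unchanged, so let $\sigma=1$. Now $k^T$ and $k^C$ both equal $k=2p\hat\sigma^2$. This variable is independent of $(u,v)$, with $\mathrm Ek=2p$ and $\mathrm Ek^2=4p^2(1+2/\nu)$.

The derivation of (6) is valid for every $k>0$, so it applies conditionally on $k$. The denominator

$$D(k)=k+\|u\|^2-\frac{(u'v)^2}{k+\|v\|^2}$$

increases with $k$. The hypothesis forces $p\geqslant7$, so $k_0=4(p-3)$ is positive, and $(k-k_0)/D(k)\leqslant(k-k_0)/D(k_0)$ on both sides of $k_0$. By independence,

$$\Delta<\mathrm E[k(k-k_0)]\;\mathrm E\,\frac1{D(k_0)}=4p\left(6-p+\frac{2p}\nu\right)\mathrm E\,\frac1{D(k_0)}\leqslant0.\qquad∎$$
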